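\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{A Sharp Threshold for the Identifiability of Jukes-Cantor Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho(n)=F_{2n-1}/(2n-2)$, where $F_k$ is the $k$-th Fibonacci number.
For arbitrary binary trees with $n\geq 6$ leaves, we show that the trees and
the continuous parameters of the $r$-class Jukes-Cantor mixture model are
generically identifiable if $r\leq\rho(n)-4n$, and that the trees are not
generically identifiable if $r\geq\rho(n)+4n$. For three classes, we show
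that five leaves suffice for generic identifiability and four do not. The
proofs combine counts of subforests with an exchange argument for tangent
spaces, and they need no computer calculation.
\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

A phylogenetic mixture model describes sequence data in which the sites fall
into hidden classes, each evolving along a tree of its own. Adding classes
makes the model more flexible, but eventually different collections of trees
explain the same distribution, and no amount of data can decide between
them. It is therefore natural to ask how many classes a model on $n$ taxa
can have before its trees cease to be \emph{identifiable}.

For unrestricted tree topologies, generic identifiability of the trees is
known for two classes under the Jukes-Cantor and Kimura 2-parameter models
\cite{APRS}, and under the Cavender-Farris-Neyman and Kimura 3-parameter
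models \cite{HS}. Long and Sullivant \cite{LS} proved it for three
Jukes-Cantor classes on $n\geq6$ leaves by a computer search for invariants.
Larger numbers of classes have been treated under extra hypotheses. Mossel
and Roch \cite{MR} consider large trees with independent random leaf labels,
and Rhodes and Sullivant \cite{RS} consider general Markov mixtures whose
trees have a common substructure. Kagy and Sullivant \cite{KS} carry the
latter result over to the Jukes-Cantor model, among others. They allow
$2^k-k$ classes when all the trees share a tripartition with two parts of
size at least $k$. In the other direction, Casanellas,
Fern\'andez-S\'anchez, and Kedzierska \cite{CFK} obtain non-identifiability
from a parameter count when the number of classes has order $4^n/n$.

In this paper we locate the point at which identifiability is lost for the
Jukes-Cantor model, up to an error linear in $n$, with no condition relating
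the trees to one another. Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci
numbers and put
$$
\rho(n)=\frac{F_{2n-1}}{2n-2}.
$$

\begin{thm}\label{MainThm}
Consider the $r$-class Jukes-Cantor mixture model on binary trees with
$n\geq6$ leaves.
\begin{enumerate}
\item If $r\leq\max\{\rho(n)-4n,\ \frac14\rho(n)+1\}$, then the trees, the
edge parameters, and the mixing weights are generically identifiable.
\item If $r\geq\rho(n)+4n$, then the tree parameters are not generically
identifiable.
\item If $r\geq2\rho(n)+7n$, then even the set of trees that occur, taken
without multiplicities, is not generically identifiable.
\end{enumerate}
\end{thm}

Some values of the bounds in (1) and (2) are as follows.
$$
\begin{array}{l|rrrrrr}
n&6&7&8&10&15&20\\ \hline
\text{identifiable for }r\leq&3&5&11&192&18305&1664288\\
\text{not identifiable for }r\geq&33&48&76&273&18426&1664449
\end{array}
$$
The theorem does not decide the fewer than $8n$ values of $r$ between the
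two bounds. It does show that the number of leaves needed for $r$ classes is
$$
\frac{\log r+\log\log r}{2\log\phi}+O(1),\qquad \phi=\frac{1+\sqrt5}{2}.
$$
For large $r$ it gives this number exactly, unless $r$ is within $4n$ of
some $\rho(n)$.

The case $r=3$ of Theorem \ref{MainThm} contains the theorem of \cite{LS}
and adds the continuous parameters to it. On five leaves, the linear
invariants computed in \cite{LS} leave eight pairs of mixtures unseparated,
up to symmetry. We settle this case too.

\begin{thm}\label{ThreeThm}
The trees, edge parameters, and mixing weights of the $3$-class Jukes-Cantor
mixture model are generically identifiable on binary trees with $n\geq5$
leaves. For $n=4$ the tree parameters are not generically identifiable.
\end{thm}

The failure for $n=4$ is also noted in \cite{CFK}. We include a direct proof
of it for the tree parameters.

In Section \ref{Preliminaries} we describe the model in Fourier coordinates,
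where its tangent spaces are given by affine functions on the subforests of
a tree. In Section \ref{Subforests} we bound the number of subforests on
which such functions can vanish, and in Section \ref{Degenerations} we turn
these bounds into statements about arbitrary linear subspaces.

Section \ref{Dimension} contains the main step, which shows that almost
$\rho(n)$ generic tangent spaces are independent, whatever the trees.
Blomenhofer and Casarotti \cite{BC1}, building on \AA dlandsvik
\cite{Adlandsvik}, proved bounds of the same shape for secants of an
invariant variety in an irreducible representation, and they extended their
method to joins in \cite{BC2}. From this work we take the idea of following
the intersection of one tangent space with a sum of others as more points
are added. In our setting the linear span of the model changes with the
tree, and no tree need be repeated. We handle this by repeatedly exchanging
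the distinguished class for another one.

In Section \ref{Separating} we pass from tangent spaces to uniqueness of
decompositions and prove Theorem \ref{MainThm}. In Section \ref{FewLeaves}
we treat four and five leaves and prove Theorem \ref{ThreeThm}.

\section{Preliminaries}
\label{Preliminaries}

All trees are unrooted and binary, with leaves labelled by $[n]$ and
$n\geq4$. Throughout we write
$$
N=F_{2n-1},\qquad d=2n-2,\qquad \rho=N/d .
$$
A tree $T$ has $d-1$ edges, and we denote its edge set by $E$.

We work in Fourier coordinates, which are linear in the site pattern
probabilities \cite{ES,SS}. Let $Q$ be the complex vector space with
coordinates $q_g$, where $g\in(\zz_2\times\zz_2)^n$ and $\sum_ig_i=0$. Let
$H_T(g)$ be the set of edges of $T$ whose split $B|B'$ satisfies
$\sum_{i\in B}g_i\neq0$. Define $\psi_T:\cc\times\cc^E\to Q$ by
$$
\psi_T(\lambda,a)_g=\lambda\prod_{e\in H_T(g)}a_e .
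$$
The Jukes-Cantor distributions on $T$ are the points $\psi_T(1,a)$ with
$a\in(0,1]^E$. An \emph{$r$-class mixture} on trees $T_1,\ldots,T_r$, which
may repeat, is a point $\sum_i\psi_{T_i}(\pi_i,a^{(i)})$ with edge
parameters in $(0,1]$ and mixing weights $\pi_i\geq0$ that sum to one.

\begin{defn}
Fix $n$ and $r$. The tree parameters are \emph{generically identifiable} if,
for every list $T_1,\ldots,T_r$ and all parameters outside a set of Lebesgue
measure zero, every $r$-class mixture giving the same distribution has the
same multiset of trees. Generic identifiability of the set of trees is
defined in the same way. So is generic identifiability of all parameters,
which refers to the multiset of triples $(T_i,a^{(i)},\pi_i)$.
\end{defn}

A \emph{subforest} of $T$ is a set $H\subseteq E$ that contains $0$, $2$, or
$3$ of the edges at each internal vertex. Let $\cF(T)$ be the set of
subforests. These are exactly the sets $H_T(g)$ \cite{SF}. We identify a
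function $f:\cF(T)\to\cc$ with the vector $(f(H_T(g)))_g$ of $Q$. These
vectors form a subspace $L_T$, which is closed under coordinatewise
multiplication. Distinct subforests give distinct monomials, so $L_T$ is the
span of the image of $\psi_T$.

Let $\chi_e(H)$ be $1$ if $e\in H$ and $0$ otherwise. The space of
\emph{affine functions} is
$$
\cA_T=\operatorname{span}\{1,\chi_e:e\in E\}\subseteq L_T .
$$
Since $E$ and all the sets $E\setminus\{e\}$ are subforests,
$\dim\cA_T=d$, and $\psi_T$ is injective on $(\cc^*)^d$. The image
$V_T^\circ=\psi_T((\cc^*)^d)$ is a torus under coordinatewise
multiplication. It is open in its closure $V_T$, an irreducible cone of
dimension $d$. The map $u\mapsto x\exp(u)$ on $\cA_T$ is a local
parameterization of $V_T^\circ$ at $x$, so the tangent space there is
$$
\tau_x=x\,\cA_T .
$$
The tree to which $\tau_x$ refers will be clear from the context. A
statement about \emph{generic} points of a variety is one that holds on a
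nonempty Zariski open subset. In particular, the dimension of a sum of
tangent spaces takes its maximum at generic points.

Finally, if $S\neq T$ then a generic point of $V_T$ is not in $V_S$. Indeed,
some four leaves induce the quartet $ij|kl$ in $T$ and the quartet $ik|jl$
in $S$ \cite{SempleSteel}. Write $q_{ij}$ for a coordinate whose index is
nonzero only at $i$ and $j$. Then $q_{ij}q_{kl}-q_{il}q_{jk}$ vanishes on
$V_S$ but not on $V_T$.

\section{Counting Subforests}
\label{Subforests}

Our aim in this section is to show that affine functions cannot have too
many common zeros. The \emph{rank} $\rk(A)$ of a set $A\subseteq\cF(T)$ is
the dimension of the restriction of $\cA_T$ to $A$.

\begin{defn}
For $0\leq k\leq d$, let $h(k)$ be the largest size of a set
$A\subseteq\cF(T)$ with $\rk(A)\leq d-k$, over all trees $T$ with $n$ leaves.
\end{defn}

Note that $h(d)=0$. The first assertion of the next lemma is well known; see
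\cite{SF}.

\begin{lemma}\label{counts}
Every tree has $N$ subforests, so $\dim L_T=N$. Moreover, $h(1)<0.724N$, and
for $0\leq k<d$,
$$
h(k)\leq 2^{d-1-k}\qquad\text{and}\qquad h(k)\leq2\cdot3^{n-2}(2/3)^k .
$$
\end{lemma}

\begin{proof}
Consider an edge $e$ and the branch of $T$ on one side of it, containing $j$
leaves. Let $z$ and $w$ be the numbers of ways to choose the edges beyond
$e$, subject to the subforest condition on that side, when $e$ is absent and
present respectively. If $j=1$ then $z=w=1$. Joining two branches with
counts $(z,w)$ and $(z',w')$ gives the counts $(zz'+ww',\,zw'+wz'+ww')$.
This is the rule for multiplying $z+w\phi$ by $z'+w'\phi$. Hence
$z+w\phi=\phi^{2j}$ and $(z,w)=(F_{2j-1},F_{2j})$. In particular,
$z\leq w<\phi z$. Taking $e$ to be a leaf edge gives
$|\cF(T)|=F_{2n-3}+F_{2n-2}=N$. If $(z,w)$ and $(z',w')$ are the counts on
the two sides of any edge, then $N=zz'+ww'<(1+\phi^2)zz'$. So each edge is
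absent from more than $N/(1+\phi^2)>0.276N$ subforests.

To bound $h(1)$, let $f=c+\sum_ec_e\chi_e$ be nonconstant. Root $T$ at a
leaf in such a way that some edge other than the root edge has a nonzero
coefficient. Let $e$ be an edge farthest from the root with $c_e\neq0$. Let
$e'$ be its sibling and $e''$ its parent. All coefficients strictly below
$e$ and $e'$ are zero. Let $(z,w)$, $(z',w')$, $(z'',w'')$ be the counts for
the three branches pointing away from the common vertex of these edges.

Fix the part of a subforest that lies in the third branch, including $e''$,
and let $\gamma$ be its contribution to $f$, including $c$. If $e''$ is
present, then $f$ takes the values
$$
\gamma+c_e,\qquad \gamma+c_{e'},\qquad \gamma+c_e+c_{e'}
$$
on $wz'$, $zw'$, and $ww'$ completions respectively, and the last two values
differ. If $e''$ is absent, then $f$ takes the values $\gamma$ and
$\gamma+c_e+c_{e'}$ on $zz'$ and $ww'$ completions. Thus if
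$c_e+c_{e'}\neq0$, then $f$ is nonzero on at least $w''zw'+z''zz'$
subforests. If $c_e+c_{e'}=0$, then the three displayed values are distinct,
and $f$ is nonzero on at least $w''(zw'+wz')\geq w''zw'+z''zz'$ subforests.
Since $w''zw'+z''zz'$ is the number of subforests that omit $e$, we get
$h(1)<0.724N$.

For the other two bounds, order the edges so that the root edge is first,
siblings are consecutive, and every edge follows its parent. Let $A$ be
nonempty with $\rk(A)\leq d-k$. Gaussian elimination on the affine functions
vanishing on $A$ gives $k$ \emph{pivot} edges. For $H\in A$, the presence of
a pivot edge in $H$ is determined by the earlier edges. This gives
$|A|\leq2^{d-1-k}$. Given the earlier edges, a pair of siblings has at most
$3$, $2$, or $1$ possible states, according as it contains $0$, $1$, or $2$
pivots. The root edge has at most two states, and only one if it is a pivot.
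There are $n-2$ pairs of siblings, so $|A|\leq2\cdot3^{n-2}(2/3)^k$.
\end{proof}

We will use these bounds in the following numerical form.

\begin{cor}\label{numerics}
\begin{enumerate}
\item If $n\geq7$, then $h(\lceil n/2\rceil)<N/2$ and $h(n)<\rho$.
\item If $n\geq6$ and $1\leq k\leq d-1$, then $h(k)+h(d-k)<3N/4$.
\end{enumerate}
\end{cor}

\begin{proof}
For $n=6,7,8$ we have $N=89,233,610$. Increasing $n$ by one multiplies $N$
by at least $5/2$, and so multiplies $\rho$ by at least $2$.

For $n=7$ we have $h(4)\leq96<233/2$. In general
$h(\lceil n/2\rceil)\leq\frac29\,6^{n/2}$. This equals $288<610/2$ at $n=8$,
and $\sqrt6<5/2$. Also $h(n)\leq2^{n-3}$, which equals $16<233/12$ at $n=7$.
This proves (1).

For (2), we may assume $k\leq d/2=n-1$. We have $h(d-k)\leq2^{k-1}$. If
$2^{k-1}\leq N/40$, then the sum is less than $(0.724+0.025)N$. So suppose
that $2^{k-1}>N/40$. For $n=6$ this means $3\leq k\leq5$, and the sum is at
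most $48+16<\frac34\cdot89$. For $n\geq7$, we use $2/3<2^{-1/2}$ to bound
the sum by
$$
4\cdot3^{n-3}(40/N)^{1/2}+2^{n-2}.
$$
This is less than $167<\frac34\cdot233$ at $n=7$, and it at most doubles
when $n$ increases by one.
\end{proof}

\section{Toric Degenerations}
\label{Degenerations}

In this section we compare the tangent spaces of $V_T$ with a fixed subspace
$W\subseteq Q$. We use the torus $V_T^\circ$ to deform $W\cap L_T$ into a
coordinate subspace, where the bounds of the previous section apply. The
idea is related to the tropical method of Draisma \cite{Draisma} and to the
bound of Laface, Massarenti, and Rischter \cite{LMR} for secants of toric
varieties, which involves the analogue of $h(1)$.

\begin{defn}
Let $x\in V_T^\circ$ and let $W\subseteq Q$ be a subspace. The pair $(x,W)$
is \emph{regular} if $\tau_x\cap W=0$ and the only $u\in\cA_T$ with
$xu\,\cA_T\subseteq\tau_x+W$ are the constants.
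\end{defn}

Regularity is an open condition on $(x,W)$ when $\dim W$ is fixed. Indeed,
where $\tau_x\cap W=0$, it says that the linear map
$$
\cA_T\to\operatorname{Hom}(\cA_T,Q/(\tau_x+W)),\qquad u\mapsto(v\mapsto xuv),
$$
has the largest possible rank $d-1$. Regularity passes to subspaces of $W$,
and it depends only on $W\cap L_T$. For $W\subseteq L_T$, the pair $(x,W)$
is regular if and only if $(1,x^{-1}W)$ is.

Call a set $A\subseteq\cF(T)$ \emph{connected} if $\rk(A)=d$ and
$\rk(A_1)+\rk(A_2)>d$ for every partition of $A$ into two nonempty sets. The
role of this condition below reflects the description of Gauss maps of toric
varieties by Furukawa and Ito \cite{FI}.

Give the edges of $T$ the weights $1,2,4,\ldots$ in some order, so that
distinct subforests $H$ have distinct total weights $\omega(H)$. The
\emph{leading subforest} of a nonzero $f\in L_T$ is the heaviest $H$ with
$f(H)\neq0$. Let $A(W)$ be the set of subforests that are not the leading
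subforest of any element of $W\cap L_T$. Then $|A(W)|=N-\dim(W\cap L_T)$.

\begin{lemma}\label{degeneration}
Let $T$ be a tree and let $W\subseteq Q$ be a subspace.
\begin{enumerate}
\item If $\dim(\tau_x\cap W)\geq k$ for generic $x\in V_T^\circ$, then
$\dim W\geq N-h(k)$.
\item If $A(W)$ is connected, then $(x,W)$ is regular for generic
$x\in V_T^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may replace $W$ by $W\cap L_T$. Put $A=A(W)$, and let
$x(t)\in V_T^\circ$ be the function $H\mapsto t^{\omega(H)}$. Using a basis
of $W$ with distinct leading subforests, we see that as $t\to0$ the space
$x(t)^{-1}W$ tends to the space $W_0$ of functions that vanish on $A$.

In (1), the inequality holds at every point of $V_T^\circ$ by
semicontinuity. So $\dim(\cA_T\cap x(t)^{-1}W)\geq k$ for all $t\neq0$, and
therefore $\dim(\cA_T\cap W_0)\geq k$. This says that $\rk(A)\leq d-k$,
whence $N-\dim W=|A|\leq h(k)$.

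For (2), it is enough by openness to show that $(1,W_0)$ is regular. Since
$\rk(A)=d$, we have $\cA_T\cap W_0=0$. Suppose that $u\in\cA_T$ is
nonconstant and $u\cA_T\subseteq\cA_T+W_0$. Then $u$ is nonconstant on $A$,
and multiplication by $u$ preserves $\cA_T|_A$. Let $A_1$ be a nonempty
level set of $u$ on $A$, and let $A_2=A\setminus A_1$. The indicator
function of $A_1$ is a polynomial in $u$, so multiplication by it also
preserves $\cA_T|_A$. Hence $\cA_T|_A=\cA_T|_{A_1}\oplus\cA_T|_{A_2}$, and
$A$ is not connected.
\end{proof}

\begin{cor}\label{smallW}
If $n\geq6$ and $\dim W\leq N/4$, then $(x,W)$ is regular for generic
$x\in V_T^\circ$.
\end{cor}

\begin{proof}
We have $|A(W)|\geq3N/4>h(1)$, so $A(W)$ has rank $d$. A partition into
nonempty sets of ranks $k$ and $d-k$ would give $|A(W)|\leq h(d-k)+h(k)$,
contrary to Corollary \ref{numerics}(2). So $A(W)$ is connected.
\end{proof}

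\section{Dimension}
\label{Dimension}

By Terracini's lemma, the dimension of the join of $V_{T_1},\ldots,V_{T_r}$
is that of $\tau_{x_1}+\cdots+\tau_{x_r}$ at generic points. The sum was
known to be direct for $r\leq\lceil n/2\rceil$ \cite{LS}; see \cite{Banos}
for other group-based models. Our goal in this section is to show that it is
direct for $r\leq\rho-2d$.

Lemma \ref{degeneration}(1) with $k=1$ reaches only a constant fraction of
$\rho$. To go further, we show that a small intersection of generic tangent
spaces forces a much larger one in a slightly longer list of trees. For the
application to identifiability we carry along a fixed subspace
$Z\subseteq Q$.

\begin{defn}
An \emph{$(s,k)$-overlap} is a list of trees $(T_0;T_1,\ldots,T_s)$ such
that, for generic $x_j\in V_{T_j}^\circ$, the space
$W=Z+\tau_{x_1}+\cdots+\tau_{x_s}$ satisfies $\dim(\tau_{x_0}\cap W)\geq k$.
Its \emph{size} is the generic value of $\dim W$.
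\end{defn}

\begin{lemma}\label{exchange}
Suppose that there is an $(s,k)$-overlap of size $w$ with $s\geq1$. Let $b$
be an integer with $1\leq b\leq d$ and
\begin{equation}\label{hyp}
w-N+h(k)<s(d-b+1).
\end{equation}
Then there is an $(s+b-1,b)$-overlap of size at most $w+b(d-k)$, which uses
only trees from the first overlap.
\end{lemma}

\begin{proof}
Let $(T_0;T_1,\ldots,T_s)$ be the given overlap. Consider tuples
$(x_1,\ldots,x_s,y_1,\ldots,y_b)$ with $x_j\in V_{T_j}^\circ$ and
$y_i\in V_{T_0}^\circ$. Let $\Omega$ be the nonempty open set on which the
sum of $Z$ and any subcollection of the $s+b$ tangent spaces has its generic
dimension. Fix $(x_1,\ldots,x_s)$ in the projection of $\Omega$, and put
$$
W=Z+\sum_l\tau_{x_l},\qquad W_j=Z+\sum_{l\neq j}\tau_{x_l}.
$$
Let $Y\subseteq V_{T_0}^\circ$ be the open set on which $D_y=\tau_y\cap W$
has its least dimension. By the choice of the $x_j$, this dimension is at
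least $k$. The spaces $D_y$ form a vector bundle on $Y$. Let $U\subseteq W$
be their span. Lemma \ref{degeneration}(1), applied to $U$, gives
$\dim U\geq N-h(k)$.

The natural map
$$
W/U\longrightarrow\bigoplus_{j=1}^sW/(W_j+U)
$$
is surjective, because $\tau_{x_j}$ maps onto the $j$-th summand and to zero
in the others. By \eqref{hyp}, $\dim W/U<s(d-b+1)$. Hence
$\dim W/(W_j+U)\leq d-b$ for some $j$.

The space $W_j$ has codimension at most $d$ in $W$. Starting from $W_j$, we
add spaces $D_y$ one at a time. Until the sum equals $W_j+U$, the next $y$
can be chosen to enlarge it. So there are $y_1,\ldots,y_b\in Y$ for which
$W_j+D_{y_1}+\cdots+D_{y_b}$ has codimension at most $d-b$ in $W$. This is
an open condition on the irreducible variety $Y^b$. We may therefore also
assume that $(x_1,\ldots,x_s,y_1,\ldots,y_b)\in\Omega$.

Now put $W'=W_j+\tau_{y_1}+\cdots+\tau_{y_b}$. Since $\tau_{x_j}$ is a
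$d$-dimensional subspace of $W$, and $W'\cap W$ has codimension at most
$d-b$ in $W$, we have $\dim(\tau_{x_j}\cap W')\geq b$. Both $W'$ and
$W'+\tau_{x_j}$ have their generic dimensions. Thus $T_j$, followed by the
$T_l$ with $l\neq0,j$ and by $b$ copies of $T_0$, is an
$(s+b-1,b)$-overlap. Its size is at most
$\dim(W+\sum_i\tau_{y_i})\leq w+b(d-k)$.
\end{proof}

Three applications of the lemma will raise the dimension of the intersection
from $1$ to $d$. For $n\geq7$, put
$$
(b_0,b_1,b_2,b_3)=(1,\lceil n/2\rceil,n,d),\qquad
(c_0,c_1,c_2)=(d/4,\,d/2,\,d-1).
$$
Lemma \ref{counts} and Corollary \ref{numerics}(1) give
\begin{equation}\label{chain}
b_{i+1}-1\leq c_i\qquad\text{and}\qquad \rho c_i<N-h(b_i)\qquad(i=0,1,2).
\end{equation}

\begin{thm}\label{independent}
Let $n\geq7$, let $Z\subseteq Q$ be a subspace with $\dim Z\leq d^2/2$, and
let $T_1,\ldots,T_s$ be any trees, where $s\leq\rho-2d$. Then for generic
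$x_j\in V_{T_j}^\circ$ the sum $Z+\tau_{x_1}+\cdots+\tau_{x_s}$ is direct.
\end{thm}

\begin{proof}
Suppose not. Then $s\geq1$, and some $\tau_{x_j}$ generically meets the sum
of the other terms. After appending one more tree we have an $(s,1)$-overlap.
Put $s_0=s$ and $s_{i+1}=s_i+b_{i+1}-1$. Then
$$
\rho-s_0\geq2d,\qquad \rho-s_1\geq7d/4,\qquad \rho-s_2\geq5d/4,
$$
so $(\rho-s_i)c_i\geq d^2/2$ for $i=0,1,2$. Any $(s_i,b_i)$-overlap has size
$w_i\leq d^2/2+s_id$. Together with \eqref{chain}, this gives
$$
w_i-N+h(b_i)<d^2/2+s_id-\rho c_i\leq s_i(d-c_i)\leq s_i(d-b_{i+1}+1).
$$
So Lemma \ref{exchange} applies for $i=0,1,2$ in turn. It produces an
$(s_3,d)$-overlap of size
$$
w_3\leq w_2+d(d-n)\leq\frac{d^2}2+\Bigl(N-\frac{5d^2}4\Bigr)+\frac{d^2}2<N .
$$
But Lemma \ref{degeneration}(1) gives $w_3\geq N-h(d)=N$, a contradiction.
\end{proof}

The same lemma shows that slightly more than $\rho$ classes on one tree fill
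the linear span of the model.

\begin{thm}\label{filling}
For each $n\geq6$ there is an integer $m<\rho+7d/4$ such that
$\tau_{x_1}+\cdots+\tau_{x_m}=L_T$ for every tree $T$ and generic
$x_j\in V_T^\circ$.
\end{thm}

\begin{proof}
Let $n\geq7$. Take $Z=0$ and consider lists consisting of copies of $T$.
Every overlap then has size at most $N$. Let $s_0=\lceil\rho\rceil$ and
$s_{i+1}=s_i+b_{i+1}-1$. A sum of $s_0+1$ tangent spaces in $L_T$ cannot be
direct, so there is an $(s_0,1)$-overlap. By \eqref{chain},
$$
h(b_i)<\rho(d-c_i)\leq s_i(d-b_{i+1}+1).
$$
So Lemma \ref{exchange} applies three times and gives an $(s_3,d)$-overlap.
Its size is $N$ by Lemma \ref{degeneration}(1). We take $m=s_3<\rho+7d/4$.

Now let $n=6$. Suppose that $W\subseteq L_T$ has codimension $c\geq1$ and
meets a generic $\tau_x$ in dimension $k$. Then $c\leq h(k)$, so $k<d$ and
$c\leq2^{d-1-k}$. Adding $\tau_x$ lowers the codimension by $d-k$, which is
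at least $1$, and is at least $5$ if $c\geq9$. Starting from $c=89$, we
reach $c\leq8$ in $17$ steps and $c=0$ in $8$ more. We take
$m=25<26.4=\rho+7d/4$.
\end{proof}

\section{Separating $r$-Tree Mixtures}
\label{Separating}

We now prove Theorem \ref{MainThm}. The first step is a criterion that
involves only one list of trees, yet excludes all competing lists. It is a
form, for joins, of the contact locus method for proving uniqueness of
tensor decompositions; see \cite{CO,MM}.

\begin{defn}
A list $T_1,\ldots,T_r$ is \emph{regular} if, for generic
$x_j\in V_{T_j}^\circ$ and every $i$, the pair
$(x_i,\sum_{j\neq i}\tau_{x_j})$ is regular.
\end{defn}

By openness, to verify this it is enough to find for each $i$ one tuple at
which the pair is regular and $\sum_{j\neq i}\tau_{x_j}$ has its generic
dimension.

\begin{lemma}\label{criterion}
If every list of $r$ trees with $n$ leaves is regular, then all parameters
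of the $r$-class mixture model on $n$ leaves are generically identifiable.
\end{lemma}

\begin{proof}
Fix two lists $T_1,\ldots,T_r$ and $S_1,\ldots,S_r$, possibly equal. Put
$P=\prod_iV_{T_i}^\circ$. Let $\Gamma\subseteq P\times\prod_jV_{S_j}$ be the
locally closed set of pairs $(x,y)$ such that $\sum_ix_i=\sum_jy_j$ and $y$
is not a reordering of $x$. We claim that the projection of $\Gamma$ is not
dense in $P$.

Suppose that it is dense. By generic smoothness, the projection has a
holomorphic section $x\mapsto(x,y(x))$ on some nonempty Euclidean open set
$B\subseteq P$. We may shrink $B$ so that all the pairs
$(x_i,\sum_{j\neq i}\tau_{x_j})$ are regular on it. Then the $\tau_{x_i}$
are independent. After shrinking $B$ again, $x\mapsto\sum_ix_i$ embeds it as
a submanifold $M\subseteq Q$ of dimension $rd$. This embedding factors
through $x\mapsto y(x)$, which therefore has rank $rd=\dim\prod_jV_{S_j}$.
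So we may also assume that $y$ maps $B$ biholomorphically onto an open
subset of $\prod_jV_{S_j}^\circ$.

At the point $\sum_ix_i=\sum_jy_j$, the manifold $M$ now has two local
parameterizations,
$$
(u_i)\mapsto\sum_ix_i\exp(u_i)\qquad\text{and}\qquad
(u_j')\mapsto\sum_jy_j\exp(u_j'),
$$
where $u_i\in\cA_{T_i}$ and $u_j'\in\cA_{S_j}$. Its tangent space is
$W=\bigoplus_i\tau_{x_i}=\bigoplus_j\tau_{y_j}$. The second derivatives of a
parameterization, taken modulo $W$, define the second fundamental form
$\mathrm{II}:W\times W\to Q/W$, which does not depend on the
parameterization. The first parameterization gives
$$
\mathrm{II}\Bigl(\sum_ix_iu_i,\ \sum_ix_iv_i\Bigr)=\sum_ix_iu_iv_i \pmod W .
$$
By regularity, the kernel of $\mathrm{II}$ is
$K=\operatorname{span}\{x_1,\ldots,x_r\}$. The same formula for the second
parameterization shows that each $y_j$ is in the kernel. Hence
$$
y_j(x)=\sum_ic_{ji}(x)\,x_i
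$$
for holomorphic functions $c_{ji}$ on $B$.

Differentiate this identity. Modulo $K$, the differential of $y_j$ sends
$(\xi_1,\ldots,\xi_r)\in\prod_i\tau_{x_i}$ to $\sum_ic_{ji}\xi_i$. Since
$W/K=\bigoplus_i\tau_{x_i}/\cc x_i$, its image in $W/K$ has dimension
$(d-1)\cdot|\{i:c_{ji}\neq0\}|$. On the other hand, this image lies in
$(\tau_{y_j}+K)/K$. That space has dimension at most $d-1$, because
$0\neq y_j\in\tau_{y_j}\cap K$. So each $y_j$ is a multiple of a single
$x_i$. As the $x_i$ are independent and $\sum_jy_j=\sum_ix_i$, it follows
that $y$ is a reordering of $x$. This contradiction proves the claim.

There are finitely many lists $S_1,\ldots,S_r$. So outside a proper closed
subset of $P$, every decomposition of $\sum_ix_i$ into $r$ points of tree
varieties has the summands $x_1,\ldots,x_r$. We enlarge this subset to
include the tuples in which some $x_i$ lies in $V_S$ for a tree
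$S\neq T_i$. By Section \ref{Preliminaries} it is still proper, and outside
it each $x_i$ determines its tree, its edge parameters, and its weight. The
exceptional set can be taken to be invariant under a common rescaling of the
$x_i$. It therefore cuts out a proper subvariety of the parameters with
$\sum_i\pi_i=1$, and this has measure zero in the stochastic parameter
space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainThm}(1)]
We show that every list $T_1,\ldots,T_r$ is regular. Fix $i$ and write
$W=\sum_{j\neq i}\tau_{x_j}$.

\medskip
\noindent\emph{Case 1:} $r\leq\rho/4+1$.
Choose the $x_j$ with $j\neq i$ so that $W$ has its generic dimension. This
is at most $(r-1)d\leq N/4$. By Corollary \ref{smallW}, $(x_i,W)$ is regular
for generic $x_i$.

\medskip
\noindent\emph{Case 2:} $r\leq\rho-4n$.
Here $n\geq7$ and $r-1\leq\rho-2d$. This time we first choose $x_i$, so that
$(x_i,0)$ is regular. This is possible by Corollary \ref{smallW}. Put
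$$
Z=\operatorname{span}\{x_iuv:u,v\in\cA_{T_i}\}\supseteq\tau_{x_i}.
$$
Since $\chi_e^2=\chi_e$, we have $\dim Z\leq d+\binom{d-1}2\leq d^2/2$. By
Theorem \ref{independent}, we can choose the other $x_j$ so that
$\dim W=(r-1)d$ and $Z\cap W=0$. Then $\tau_{x_i}\cap W=0$. If
$x_iu\,\cA_{T_i}\subseteq\tau_{x_i}+W$, then
$x_iu\,\cA_{T_i}\subseteq(\tau_{x_i}+W)\cap Z=\tau_{x_i}$, and so $u$ is
constant. Thus $(x_i,W)$ is regular.

\medskip
In both cases Lemma \ref{criterion} completes the proof.
\end{proof}

For the negative results we must work with real parameters. Let
$C(T_1,\ldots,T_r)$ be the set of sums
$\sum_i\psi_{T_i}(\lambda_i,a^{(i)})$ with all $\lambda_i>0$ and all edge
parameters in $(0,1)$. The coordinate $q_{0\cdots0}$ of such a sum is
$\sum_i\lambda_i$, so an equality between two of them rescales to an
equality of distributions. To disprove generic identifiability, it is thus
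enough to find a nonempty open set of these parameters for one list whose
image lies in the set $C$ of a different list. Any class can be split into
several by dividing its weight. We write $T^m$ for $m$ copies of $T$.

\begin{proof}[Proof of Theorem \ref{MainThm}(2) and (3)]
Let $m$ be as in Theorem \ref{filling}. The real parameters just described
are Zariski dense. So for each tree $T$, the parameterization of $C(T^m)$ is
somewhere a submersion onto the real points of $L_T$. Hence $C(T^m)$
contains a neighborhood, in this real space, of some point $p_T$.

If $r\geq\rho+4n$, then $r\geq m+2$. Choose $S\neq T$ and consider the list
$(T^{r-1},S)$. Let the first $m$ classes have sum close to $p_T$, and let
the other classes on $T$ have small weights. On this open set of parameters,
the sum of all the classes on $T$ lies in $C(T^m)$. Splitting the class on
$S$ shows that the whole mixture lies in $C(T^m,S^{r-m})$. Since
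$r-m\geq2$, this is a different multiset of trees. This proves (2).

For (3), let $S$ be any tree. Choose two adjacent internal edges $e,e'$, and
let $e''$ be the third edge at their common vertex. Let $T$ and $T'$ be
obtained from $S$ by nearest neighbor interchanges across $e$ and $e'$
respectively. We claim that
$$
L_S\subseteq L_T+L_{T'} .
$$
As $\psi_S$ has degree one in each $a_e$, the space $L_S$ is spanned by the
vectors $\psi_S(1,a)$ with $a\in\{0,1\}^E$. If $a_e=1$, then this vector
lies in $L_T$, because $T$ has all the other splits of $S$. Likewise it lies
in $L_{T'}$ if $a_{e'}=1$. A subforest that omits two of $e,e',e''$ omits
all three. So if $a_e=a_{e'}=0$, the vector is unchanged when we reset
$(a_e,a_{e'},a_{e''})=(1,0,0)$. This proves the claim.

If $r\geq2\rho+7n$, then $r\geq2m+1$. The set $C(T^m,T'^m)$ contains a
neighborhood of $p_T+p_{T'}$ in the real points of $L_T+L_{T'}$. Consider
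the list $(T^m,T'^m,S^{r-2m})$. Let the first $2m$ classes have sum close to
$p_T+p_{T'}$, and let the classes on $S$ have small weights. By the claim,
all these mixtures lie in $C(T^m,T'^m)$. After splitting a class, they are
$r$-class mixtures in which $S$ does not occur.
\end{proof}

\section{3-Tree Mixtures on Few Leaves}
\label{FewLeaves}

Theorem \ref{MainThm}(1) covers three classes for all $n\geq6$, since then
$\rho\geq8.9$. To prove Theorem \ref{ThreeThm} it remains to treat $n=5$ and
$n=4$. As in the dimension computation of \cite{LS}, we sort the subforests
by their numbers of leaf edges.

Write $\chi_i$ for the function $\chi_e$ of the edge at leaf $i$, and let
$\ell=\sum_i\chi_i$. Let $Q_k\subseteq Q$ be the space of vectors supported
on the indices $g$ with exactly $k$ nonzero entries. Each $L_T$ is the sum
of its intersections with the $Q_k$. For $t\neq0$, the point $t^\ell$ lies
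in every $V_T^\circ$, and multiplication by it scales $Q_k$ by $t^k$. So as
$t\to0$, the tangent space $t^\ell\cA_T$ tends to the span of the lowest
degree components of the elements of $\cA_T$. Similarly, $t^{-\ell}\cA_T$
tends to the span of their highest degree components.

Every edge length of a tree is a linear combination of the distances between
leaves \cite{SempleSteel}. Hence an affine function that vanishes on the
empty subforest and on all paths between leaves is zero. It follows that
\begin{equation}\label{low}
\lim_{t\to0}t^\ell\cA_T\subseteq Q_0+Q_2 .
\end{equation}

\begin{lemma}\label{five}
Every list of three trees with five leaves is regular.
\end{lemma}

\begin{proof}
Let the list be $T_1,T_2,T$. It is enough to check the condition at $T$.
Relabel the leaves so that the internal edges of $T$ are $e=12|345$ and
$e'=123|45$. Let $o_i\in Q_4$ be the indicator vector of the indices whose
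only zero entry is $g_i$, and put
$$
W^*=Q_0+Q_2+Q_5+\operatorname{span}\{o_1,\ldots,o_5\}.
$$

The space $\cA_{T_2}$ has a basis consisting of $1$, the functions of the
two internal edges, and the five functions $1-\chi_i$. The first three have
independent components in $Q_5$, and the highest degree component of
$1-\chi_i$ is $o_i$. So the limit of $t^{-\ell}\cA_{T_2}$ lies in
$Q_5+\operatorname{span}\{o_i\}$. Together with \eqref{low}, this shows that
$$
W_t=t^\ell\cA_{T_1}+t^{-\ell}\cA_{T_2}
$$
has the maximal dimension $16$ for small $t\neq0$, and tends to a subspace
of $W^*$. If $(x,W^*)$ is regular for some $x\in V_T^\circ$, then $(x,W_t)$
is regular for small $t$, and we are done. By Lemma \ref{degeneration}(2),
it remains to show that $A=A(W^*)$ is connected.

Each set of four leaves supports two subforests of $T$: a pair of disjoint
paths, and a subtree containing them. The subtree is the leading subforest
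of the corresponding $o_i$. So $A$ consists of the ten subtrees $[ijk]$
spanned by three leaves and the five pairs of paths
$$
[12,34],\quad[12,35],\quad[13,45],\quad[23,45],\quad[12,45].
$$
Of the two internal edges, $[123]$, $[13,45]$, and $[23,45]$ contain only
$e$, while $[345]$, $[12,34]$, and $[12,35]$ contain only $e'$. The other
eight subtrees $[ijk]$ contain both. The incidence vectors therefore satisfy
\begin{align*}
[134]+[125]&=[124]+[135], & [134]+[12,35]&=[135]+[12,34],\\
[134]+[235]&=[135]+[234], & [134]+[23,45]&=[234]+[13,45],\\
[134]+[245]&=[145]+[234].
\end{align*}
These are minimal affine dependencies, since no three distinct $0/1$ vectors
are collinear. Let $B$ be the set of twelve subforests that appear in them.
An affine function vanishing on $B$ has equal coefficients on all five leaf
edges, by comparison of the subtrees $[ijk]$ in $B$. Evaluating it at
$[134]$, $[12,34]$, and $[13,45]$ then shows that it is a multiple of
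$\ell+\chi_e+\chi_{e'}-5$. This function does vanish on $B$, and it equals
$-1$ at $[123]$ and $[345]$. Thus $\rk(B)=7$ and $\rk(A)=8=d$.

Suppose that $A$ is partitioned into nonempty sets with
$\rk(A_1)+\rk(A_2)=8$, where $[134]\in A_1$. Since the ranks add up, a
minimal dependency cannot meet both sets. So $B\subseteq A_1$, which forces
$\rk(A_1)=7$ and $\rk(A_2)=1$. But then $A_2$ contains both $[123]$ and
$[345]$, and so has rank at least $2$. Hence $A$ is connected.
\end{proof}

\begin{lemma}\label{four}
Let $T=12|34$ and $S=13|24$. Then $C(T,S,T)\cap C(T,S,S)$ contains a
nonempty open subset of the real points of $L=L_T+L_S$.
\end{lemma}

\begin{proof}
The spaces $L_T$ and $L_S$ agree in degrees at most $3$, where they have
total dimension $11$. In degree $4$ each has dimension $2$, and they meet in
the line spanned by the all-ones vector of $Q_4$. So $\dim L=14$.

Consider the sum of three classes: one on $T$, one on $S$, and one whose
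internal edge parameter is fixed at $1$. The last belongs to both trees. We
first show that this map has rank $14$ somewhere. Take the three classes at
the points $x=\psi_T(1,a)$, $t^{-\ell}$, and $t^\ell$. Here the entries of
$a$ are nonzero, the leaf parameters satisfy $a_1\neq a_2$ and
$a_3\neq a_4$, and the internal parameter is $a_5\neq1$. The image of the
differential contains $\tau_x$, $t^{-\ell}\cA_S$, and the vectors $t^\ell$
and $t^{\ell-2}\ell$.

The six subforests of $S$ with $\ell\geq3$ are $E$ and the sets
$E\setminus\{e\}$, which have rank $6$. So $t^{-\ell}\cA_S$ tends to
$L_S\cap(Q_3+Q_4)$ as $t\to0$. The two vectors tend to a generator of $Q_0$
and to $2o$, where $o$ is the all-ones vector of $Q_2$. It is therefore
enough to show that $\tau_x$ has zero intersection with the $8$-dimensional
space
$$
Q_0+\cc o+\bigl(L_S\cap(Q_3+Q_4)\bigr).
$$
Suppose that $xf$ lies in this space, with $f\in\cA_T$. Then $xf$ has a
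constant value $\gamma$ on the six paths $[ij]$. The identity
$f([13])+f([24])=f([14])+f([23])$ becomes
$$
\gamma\,a_5^{-1}(a_1^{-1}-a_2^{-1})(a_3^{-1}-a_4^{-1})=0 ,
$$
so $\gamma=0$. Thus $f$ vanishes on all paths. By the remark preceding
\eqref{low}, $f=\beta(\ell-2)$ for a scalar $\beta$. The degree $4$
component of $xf$ is then $2\beta$ times that of $x$, and the latter is not
in $L_S$ because $a_5\neq1$. Hence $f=0$.

The map therefore has rank $14$ at some real point with positive weights and
with all the free edge parameters in $(0,1)$. Let $p$ be its value there.
Now give the third class the internal edge parameter $1-\epsilon$, on either
$T$ or $S$. Both resulting maps take values in $L$. For small $\epsilon>0$,
the implicit function theorem shows that each takes the value $p$ at a
nearby point where it has rank $14$. So $p$ is an interior point of both
$C(T,S,T)$ and $C(T,S,S)$.
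\end{proof}

\begin{proof}[Proof of Theorem \ref{ThreeThm}]
The case $n\geq6$ is part of Theorem \ref{MainThm}(1), and the case $n=5$
follows from Lemmas \ref{criterion} and \ref{five}. For $n=4$, take the
preimage of the open set in Lemma \ref{four}. It is a nonempty open set of
parameters for $(T,S,T)$ whose mixtures also arise from $(T,S,S)$.
\end{proof}

\end{document}
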